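\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\title[The number of monotones for thermomajorisation]{The Number of Monotones for Thermomajorisation and its Zero-Temperature Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cunden, Czartowski, Gramegna and Ligab\`o showed that the zero-temperature limit of thermomajorisation on $n$ levels is characterised by $n-1$ monotones. We determine how far this extends. For every strictly positive invariant distribution $q$, the least size of a complete family of monotones equals the number of distinct subset sums of $q$ other than $0$ and $1$, which is generically $2^n-2$. No regularity of the monotones is assumed. We also find the exact number for every multiscale limit semigroup; it is $n-1$ only for flat profiles.

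When an error $\eps$ in total variation is allowed, we determine the number up to a universal constant factor, for every strictly positive $q$ and every $\eps$. For $2^{-n}\le\eps\le1/4$, its maximum over $q$ has order $\min\{\sqrt{n/\eps},1/\eps\}$. At low temperature it follows, within a factor of two and away from the steps, an explicit staircase determined by the Bohr frequencies. For a fixed nonconstant spectrum with $n\geq3$ and smallest gap $\omega_1$, the best error attainable with $n-1$ monotones has order $e^{-\beta\omega_1}$ as $\beta\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Thermomajorisation decides which energy-incoherent states of a finite system can be reached from one another in contact with a heat bath~\cite{RSS,HO}. It is not a total order, so no single free energy describes it. One uses instead a complete family of monotones: a list of functions of the state such that a transition is possible exactly when none of them increases.

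For energies $E_1\ge\dots\ge E_n$, let
\begin{equation}\label{eq:Gibbs}
q(\beta)\propto\bigl(e^{-\beta E_1},\dots,e^{-\beta E_n}\bigr)
\end{equation}
be the Gibbs vector. Cunden, Czartowski, Gramegna and Ligab\`o~\cite{CCGL} recently computed the limit, as $\beta\to\infty$, of the semigroup of stochastic matrices fixing $q(\beta)$. This extends the nondegenerate case of Narasimhachar and Gour~\cite{NG}. They proved that the limiting preorder, block-triangular (BT) majorisation, has a complete family of only $n-1$ monotones~\cite[Theorem~3.4]{CCGL}. They also obtained limit semigroups for general multiscale families of invariant distributions, but did not characterise the preorders of these more general limits.

How far can the description by $n-1$ monotones be pushed? Does it hold for the other limit semigroups? Can the monotones be corrected so that they remain complete at small positive temperature? If not, how many must be added to reach a given accuracy?

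We answer the first two questions in the negative by computing the least number of monotones exactly. For a nondegenerate spectrum it is $2^n-2$ at every sufficiently small positive temperature, against $n-1$ in the limit. We answer the third question up to a universal constant factor, for every strictly positive invariant distribution. The answer is given by a shortest-path problem on its subset sums.

The closest earlier results are the following. Alhambra, Oppenheim and Perry~\cite[Theorem~4]{AOP} showed that it suffices to compare two Lorenz curves at the vertices of the target curve; see also~\cite{vED}. These vertices depend on the target. Collecting them over all targets gives a complete family of at most $2^n-2$ monotones, and our first theorem says that this family has the least possible size. Hack, Braun and Gottwald proved that ordinary majorisation needs exactly $n-1$ monotones~\cite[Proposition~8]{HBG1}. Lower bounds for continuous monotones that come from the dimension of a set of states, as in~\cite[Proposition~25]{Wolfe}, cannot exceed $n-1$ here. There are also results excluding finite families under extra hypotheses, such as strict monotonicity~\cite{HBG2}, or continuity and faithfulness in theories with free pure states~\cite{DGKS}. These do not restrict arbitrary monotones. We know of no earlier superlinear lower bound for arbitrary monotones of thermomajorisation, and of no earlier determination of the approximate count, even for ordinary majorisation.

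\subsection{Outline of the paper}
Section~\ref{sec:prelim} defines the quantity to be computed and collects the known tools. Section~\ref{sec:results} states the four theorems and illustrates them in small dimensions. All proofs of new results are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semigroups and their limits}
Let $n\ge2$. A \emph{state} is a row vector in the probability simplex $\Delta_{n-1}$, and $e_1,\dots,e_n$ are the standard basis vectors. For a compact semigroup $\cT$ of row-stochastic matrices containing the identity, $x\prec^{\cT}y$ means that $x=yP$ for some $P\in\cT$. The \emph{conversion error} is
\[
\delta_{\cT}(y\to x)=\min_{P\in\cT}\tfrac12\|x-yP\|_1 .
\]
The letter $q$ always denotes a strictly positive state, and $\cS^q$ is the semigroup of row-stochastic $P$ with $qP=q$. For $\cT=\cS^q$ we write $\prec^q$ and $\delta_q$.

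A \emph{profile} is a tuple $(q^1,\dots,q^k)$ of strictly positive probability vectors whose lengths $m_1,\dots,m_k$ add up to $n$. It is \emph{flat} if every $q^a$ is uniform. Vectors $x=(x^1,\dots,x^k)$ and matrices $P=(P^{ab})$ are split into blocks of these sizes. Let $\cT^{q^1,\dots,q^k}$ be the semigroup of row-stochastic $P$ with $P^{ab}=0$ for $b<a$ and $q^aP^{aa}\le q^a$ for all $a$. We use the following case of~\cite[Theorem~3.1]{CCGL}.

\begin{thm}[\cite{CCGL}]\label{thm:limit}
Let $q(\beta)=(\lambda_1(\beta)q^1,\dots,\lambda_k(\beta)q^k)$ be strictly positive states with $\lambda_a(\beta)/\lambda_{a+1}(\beta)\to0$ for all $a<k$. Then $\cS^{q(\beta)}\to\cT^{q^1,\dots,q^k}$ in Hausdorff distance as $\beta\to\infty$.
\end{thm}

Gibbs vectors have this form, with a flat profile whose block sizes are the multiplicities of the energies. The limiting preorder is then BT-majorisation.

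\subsection{Subset sums and Lorenz curves}
When $q$ is fixed we label the levels so that $q_1\le\dots\le q_n$. Put $Q_r=q_1+\dots+q_r$ and $x(A)=\sum_{i\in A}x_i$, and let
\[
\Sigma(q)=\{q(A):A\subseteq\{1,\dots,n\}\},\qquad \Sigma^\circ(q)=\Sigma(q)\setminus\{0,1\}.
\]
Both sets are invariant under $s\mapsto1-s$. A set of weight greater than $Q_r$ contains an index greater than $r$, so
\begin{equation}\label{eq:jump}
s\in\Sigma(q),\ s>Q_r\quad\Longrightarrow\quad s\ge q_{r+1}.
\end{equation}

The \emph{Lorenz curve} of $z\in\R^n$ is
\begin{equation}\label{eq:Lorenz}
L_z(s)=L^q_z(s)=\max\{z\cdot u:\ u\in[0,1]^n,\ q\cdot u=s\},\qquad0\le s\le1.
\end{equation}
It is the concave polygon through the points $(q(A_j),z(A_j))$, where $A_j$ consists of the first $j$ indices in an ordering by nonincreasing $z_i/q_i$. Its vertices therefore lie over $\Sigma(q)$. For $\eta\geq0$ we have $L_{q+\eta z}(s)=s+\eta L_z(s)$. For a state $x$, the curve is nondecreasing and $s\le L_x(s)\le1$. The classical criterion~\cite{RSS,HO} is that $x\prec^qy$ if and only if $L_x\le L_y$.

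The quantitative form of this criterion is also known. It belongs to Torgersen's theory of deficiencies~\cite{Torgersen}; see~\cite[Theorem~2]{Renes}. We recall a proof by the flattening construction of~\cite{HOS,MNW}.

\begin{lem}\label{lem:error}
For all states $x,y$,
\[
\delta_q(y\to x)=\max_{s\in\Sigma(q)}\bigl(L_x(s)-L_y(s)\bigr).
\]
\end{lem}

\begin{proof}
Call the maximum $\eps$. By~\eqref{eq:Lorenz}, $L_x-L_{x'}\le\frac12\|x-x'\|_1$ for every state $x'$, so $\delta_q(y\to x)\ge\eps$. If $\frac12\|x-q\|_1\le\eps$, the converse follows from $q\prec^qy$. Otherwise choose $0\le t_-<1<t_+$ with
\[
\sum_i(x_i-t_+q_i)_+=\sum_i(t_-q_i-x_i)_+=\eps,
\]
and let $x'_i$ be the point of $[t_-q_i,t_+q_i]$ nearest to $x_i$. Then $x'$ is a state and $\frac12\|x-x'\|_1=\eps$. Wherever the slope of $L_{x'}$ changes, $L_{x'}=L_x-\eps\le L_y$. Concavity of $L_y$ gives $x'\prec^qy$.
\end{proof}

\subsection{Complete families and standard examples}

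\begin{defn}
A \textbf{monotone} for $\cT$ is a function $f:\Delta_{n-1}\to\R$ with $f(x)\le f(y)$ whenever $x\prec^{\cT}y$. For $\eps\ge0$, a family $\mathcal F$ of monotones is \textbf{$\eps$-complete} if
\[
f(x)\le f(y)\ \text{ for all }f\in\mathcal F\quad\Longrightarrow\quad\delta_{\cT}(y\to x)\le\eps .
\]
The least size of such a family is denoted by $D_\eps(\cT)$, and $D_\eps(q):=D_\eps(\cS^q)$.
\end{defn}

A $0$-complete family is complete in the usual sense. The monotones may depend on $\cT$ and $\eps$ in any way, and need not be continuous.

Our lower bounds use the \emph{standard examples} of Dushnik and Miller~\cite{DM}. Suppose that states $x_1,\dots,x_N$ and $y_1,\dots,y_N$ satisfy
\begin{equation}\label{eq:standard}
x_i\prec^{\cT}y_j\quad(i\ne j),\qquad\delta_{\cT}(y_i\to x_i)>\eps .
\end{equation}
Then $D_\eps(\cT)\ge N$. Indeed, for each $i$ an $\eps$-complete family contains some $f$ with $f(x_i)>f(y_i)$. One $f$ cannot serve two indices $i\neq j$, since that would give $f(x_i)>f(y_i)\ge f(x_j)>f(y_j)\ge f(x_i)$.

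\begin{lem}\label{lem:crown}
Let $s_1,\dots,s_N\in\Sigma^\circ(q)$. Suppose that states $y_1,\dots,y_N$ and numbers $h_1,\dots,h_N\le1$ satisfy
\[
L_{y_i}(s_i)+\eps<h_i\quad\text{for all }i,\qquad h_i\le L_{y_j}(s_i)\quad\text{for all }j\ne i .
\]
Then $D_\eps(q)\ge N$.
\end{lem}

\begin{proof}
Choose $A_i$ with $q(A_i)=s_i$. Let $x_i$ have mass $h_i$ on $A_i$ and mass $1-h_i$ on its complement, each spread proportionally to $q$. Since $h_i>s_i$, the only interior vertex of $L_{x_i}$ is $(s_i,h_i)$. Concavity and Lemma~\ref{lem:error} give~\eqref{eq:standard}.
\end{proof}

\section{Results}\label{sec:results}

Theorem~\ref{thm:exact} gives the exact count, both at positive temperature and for all limit semigroups. Theorem~\ref{thm:approx} gives the approximate count for each $q$, and Theorem~\ref{thm:worst} evaluates its maximum. Theorem~\ref{thm:stairs} describes the passage from the zero-temperature count to the positive-temperature one.

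\subsection{The exact number of monotones}

\begin{thm}\label{thm:exact}
\leavevmode
\begin{enumerate}
\item For every strictly positive $q$,
\[
D_0(q)=|\Sigma(q)|-2 .
\]
\item For every profile,
\[
D_0\bigl(\cT^{q^1,\dots,q^k}\bigr)=\sum_{a=1}^k\bigl(|\Sigma(q^a)|-1\bigr)-1 .
\]
A complete family of this size consists of the functions
\begin{equation}\label{eq:fas}
f_{a,s}(x)=\sum_{b<a}\|x^b\|_1+L^{q^a}_{x^a}(s),\qquad1\le a\le k,\quad s\in\Sigma(q^a)\setminus\{0\},
\end{equation}
with the constant function $f_{k,1}$ omitted. The number is $n-1$ for flat profiles, and is larger for all others.
\end{enumerate}
\end{thm}

For flat profiles, the functions~\eqref{eq:fas} are the partial sums of~\cite[Theorem~3.4]{CCGL}. That characterisation is therefore as short as possible, and no other profile admits one of the same length.

Now let the distinct energies be $\cE_1>\dots>\cE_k$, with multiplicities $m_1,\dots,m_k$. A nontrivial real combination of the functions $e^{-\beta\cE_a}$ has finitely many real zeros. Hence
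\begin{equation}\label{eq:GibbsCount}
D_0(q(\beta))=\prod_{a=1}^k(m_a+1)-2\qquad\text{for all but finitely many }\beta\geq 0 .
\end{equation}
This exceeds $n-1$ whenever $k\ge2$.

\begin{rem}
The lower bounds apply equally to monotones with values in arbitrary totally ordered sets. Thus Theorem~\ref{thm:exact} computes the Dushnik--Miller dimension of these preorders. It does not say that comparing two given states is hard, since the test of~\cite{AOP} chooses its comparisons after seeing the target.
\end{rem}

\subsection{Approximate completeness}
For $S=\{s_1<\dots<s_N\}\subset(0,1)$, define the \emph{cost}
\begin{equation}\label{eq:cost}
W(S)=\frac1{1-s_N}+\sum_{i=1}^{N-1}\kappa(s_i,s_{i+1}),\qquad\kappa(s,s')=\frac{s'+s}{s'-s},
\end{equation}
and put $W(\emptyset)=0$. Two neighbouring points are expensive when their ratio is close to one. Let
\[
K_\eps(q)=\max\bigl\{|S|:\ S\subseteq\Sigma^\circ(q),\ \eps\,W(S)<1\bigr\}.
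\]
In this notation, Theorem~\ref{thm:exact}(1) says that $D_0(q)=K_0(q)$.

\begin{thm}\label{thm:approx}
For every $n\geq2$, every strictly positive $q\in\Delta_{n-1}$ and every $\eps>0$,
\[
\tfrac1{20}K_\eps(q)\le D_\eps(q)\le5K_\eps(q).
\]
The upper bound holds with convex, piecewise linear monotones.
\end{thm}

In particular, allowing discontinuous or nonconvex monotones saves at most a constant factor.

\subsection{Ordinary majorisation and the worst case}
We write $\asymp$ for equality up to universal positive constant factors, and set
\[
\Psi(M,\eps)=\min\Bigl\{M,\ \sqrt{\frac{\log(2+\eps M^2)}{\eps}},\ \frac1\eps\Bigr\}.
\]

\begin{thm}\label{thm:worst}
For $n\ge2$ and $0<\eps\le1/4$,
\[
D_\eps\bigl(\tfrac1n,\dots,\tfrac1n\bigr)\asymp\Psi(n,\eps),\qquad\max_qD_\eps(q)\asymp\Psi(2^n,\eps),
\]
where the maximum is over strictly positive $q\in\Delta_{n-1}$. The vector $q\propto(1,2,4,\dots,2^{n-1})$ attains the second order of magnitude for all these $\eps$. In particular,
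\[
\max_qD_\eps(q)\asymp\min\bigl\{\sqrt{n/\eps},\,1/\eps\bigr\}\qquad\text{for }2^{-n}\le\eps\le1/4 .
\]
\end{thm}

The extremal vector is the Gibbs vector of an equally spaced spectrum with Boltzmann ratio $2$. At every accuracy in this range, it needs as many monotones, up to constants, as ordinary majorisation on $2^n$ levels.

\subsection{The low-temperature staircase}
Assume $k\ge2$. Let $0=\omega_0<\omega_1<\dots<\omega_p$ be the Bohr frequencies, that is, the distinct values of $|\cE_a-\cE_b|$. Set $\omega_{p+1}=\infty$. For $0\le j\le p$ define
\[
\Pi_a(j)=\prod_{\substack{b<a\\ \cE_b-\cE_a\le\omega_j}}(m_b+1),\qquad\nu_j=\sum_{a=1}^km_a\Pi_a(j)-1 .
\]
The numbers $\nu_j$ increase from $\nu_0=n-1$ to $\nu_p=\prod_a(m_a+1)-2$.

\begin{thm}\label{thm:stairs}
Let $q(\beta)$ be the Gibbs vector~\eqref{eq:Gibbs}, with $k\geq2$ distinct energies and $e^{\beta\omega_1}\ge2n$. Put $c_n=(12n^22^n)^{-1}$, and let $0\le j\le p$.
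\begin{enumerate}
\item If $\eps\ge ne^{-\beta\omega_{j+1}}$, then $D_\eps(q(\beta))\le\nu_j$.
\item If $\eps\le c_ne^{-\beta\omega_j}$, then $D_\eps(q(\beta))\ge\nu_j+1-\Pi_k(j)\ge\nu_j/2$.
\item If $n\ge3$, there is $c>0$, depending only on the energies, such that $D_\eps(q(\beta))\ge n$ for all sufficiently large $\beta$ and all $\eps\le ce^{-\beta\omega_1}$.
\end{enumerate}
\end{thm}

If $\omega_j<\cE_{k-1}-\cE_k$, then $\Pi_k(j)=1$ and the bounds coincide:
\[
D_\eps(q(\beta))=\nu_j\qquad\text{for }\ ne^{-\beta\omega_{j+1}}\le\eps\le c_ne^{-\beta\omega_j}.
\]
On the later steps we determine the count only within a factor of two.

Taking $j=0$ and using~\eqref{eq:GibbsCount}, we find
\[
\lim_{\beta\to\infty}D_\eps(q(\beta))=
\begin{cases}
n-1,&0<\eps\le c_n,\\
\prod_a(m_a+1)-2,&\eps=0 .
\end{cases}
\]
For $j=0$, the monotones used in part (1) converge to those of BT-majorisation, and their error is at most $ne^{-\beta\omega_1}$. By part (3), for $n\geq3$ no choice of $n-1$ monotones improves this order, however it depends on the temperature.

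\subsection{Dimensions $n=3$ and $n=4$}
The following table lists the exact counts. They do not depend on the order of the multiplicities.
\[
\begin{array}{r|ccc|ccccc}
\text{multiplicities}&(3)&(1,2)&(1,1,1)&(4)&(1,3)&(2,2)&(1,1,2)&(1,1,1,1)\\\hline
\text{limit semigroup}&2&2&2&3&3&3&3&3\\
\text{large finite }\beta&2&4&6&3&6&7&10&14
\end{array}
\]
The families $q(\beta)\propto(\frac12e^{-\beta},e^{-\beta},1)$ and $q(\beta)\propto(e^{-2\beta},e^{-\beta},1)$ of~\cite[Figure~1]{CCGL} have the same limiting distribution. Their limit semigroups need $3$ and $2$ monotones, respectively.

For $E=(7,6,4,0)$, $\eps=e^{-\beta\theta}$ and large $\beta$, Theorem~\ref{thm:stairs} gives
\[
\begin{array}{r|ccccc}
\theta&(0,1)&(1,2)&(2,3)&(3,4)&(4,6)\\\hline
D_\eps(q(\beta))&3&4&5&7&7\text{ or }8
\end{array}
\]

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part (1).} Let $\Sigma^\circ(q)=\{s_1<\dots<s_N\}$. By Lemma~\ref{lem:error}, the $N$ monotones $x\mapsto L_x(s_i)$ are complete. For the lower bound we construct vectors $z_1,\dots,z_N$, each with entries summing to zero, such that
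\begin{equation}\label{eq:strictmin}
L_{z_i}(s_i)<L_{z_j}(s_i)\qquad(j\ne i).
\end{equation}
For small $\eta>0$, the vectors $y_i=q+\eta z_i$ are then states with $L_{y_i}(s_i)<1$, and they satisfy the same strict inequalities. Lemma~\ref{lem:crown} with $\eps=0$ gives $D_0(q)\ge N$.

Let $\ell_j(s)=s(1-s)+(s-s_j)^2$ be the tangent to the parabola $s(1-s)$ at $s_j$. Put
\[
z_j^+=(1-2s_j)q+s_j^2e_1-(1-s_j)^2e_2,\qquad z_j^-=(1-2s_j)q+s_j^2e_2-(1-s_j)^2e_1 .
\]
The curve of $z_j^+$ equals $\ell_j$ on $[q_1,1-q_2]$, and the curve of $z_j^-$ equals $\ell_j$ on $[q_2,1-q_1]$. Each is affine on the two remaining intervals and vanishes at $0$ and $1$. If $q_1=q_2$, then $\Sigma^\circ(q)\subseteq[q_1,1-q_2]$, and $z_j=z_j^+$ satisfies~\eqref{eq:strictmin}.

Suppose that $q_1<q_2$. Then $s_1=q_1<1/2$ and $s_N=1-q_1$. For $\tau>0$, set
\[
z_1=\tau(q-e_1),\qquad z_N=\tau(e_1-q).
\]
On $\Sigma^\circ(q)$ their curves are $\tau s$ and $\tau(1-s)$. Thus~\eqref{eq:strictmin} holds for $\{i,j\}=\{1,N\}$, which settles $n=2$.

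If $n\ge3$, then $s_2=q_2<1-q_2=s_{N-1}$. Take $z_j=z_j^+$ for $2\le j\le N-2$, and $z_{N-1}=z_{N-1}^-$. For $2\le j\le N-1$, both $L_{z_j}(q_1)$ and $L_{z_j}(1-q_1)$ exceed $q_1(1-q_2)$. Indeed, one of them is the value of $\ell_j$ at that point, and so is at least $q_1(1-q_1)$. The other is $q_1/q_2$ times the value of $\ell_j$ at a point of $\{q_2,1-q_2\}$ different from $s_j$.

We can therefore choose $\tau>1-q_2$ with $\tau q_1$ smaller than all these values. This gives~\eqref{eq:strictmin} for $i\in\{1,N\}$. For $2\le i\le N-1$ we have $s_i\in[q_2,1-q_2]$. Hence $L_{z_i}(s_i)=s_i(1-s_i)$ is smaller than $\tau s_i$, than $\tau(1-s_i)$, and than $\ell_j(s_i)$ for $j\neq i$. This proves~\eqref{eq:strictmin}.

\smallskip
\emph{Part (2), upper bound.} Write $\cT=\cT^{q^1,\dots,q^k}$ and take $q(\beta)$ as in Theorem~\ref{thm:limit}. For a nonempty set $A$, let $a$ be the last block that meets $A$. Let $s>0$ be the $q^a$-weight of the part of $A$ in that block. We claim that, for every state $x$,
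\begin{equation}\label{eq:curvelimit}
L^{q(\beta)}_x\bigl(q(\beta)(A)\bigr)\longrightarrow f_{a,s}(x).
\end{equation}
The constraint in~\eqref{eq:Lorenz} reads $\sum_b(\lambda_b/\lambda_a)\,q^b\cdot u^b=s+o(1)$. It forces $u^b\to0$ for $b>a$, and $q^a\cdot u^a\le s+o(1)$. Conversely, we may set all coordinates of $u$ to $1$ in the blocks $b<a$ and to $0$ in the blocks $b>a$. The remaining constraint is then $q^a\cdot u^a=s'$, where $s'\le s$ and $s'\to s$. This proves~\eqref{eq:curvelimit}.

Theorem~\ref{thm:limit} implies that $\delta_{q(\beta)}(y\to x)\to\delta_{\cT}(y\to x)$. Passing to the limit in Lemma~\ref{lem:error} gives
\[
\delta_{\cT}(y\to x)=\max_{a,s}\bigl(f_{a,s}(x)-f_{a,s}(y)\bigr).
\]
So the functions~\eqref{eq:fas} are monotones and form a complete family.

\smallskip
\emph{Part (2), lower bound.} The construction of part (1), applied to $q^a$, gives probability vectors $v_{a,s}$ for $s\in\Sigma^\circ(q^a)$ with
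\[
L_{v_{a,s}}(s)<1,\qquad L_{v_{a,s}}(s)<L_{v_{a,s'}}(s)\quad(s'\ne s).
\]
Let $t^a$ be the point mass at a smallest entry of $q^a$. Its curve equals $1$ on $\Sigma(q^a)\setminus\{0\}$. For small $\eta>0$, define
\begin{align*}
y_{a,s}&=\tfrac1k\bigl(t^1,\dots,t^{a-1},v_{a,s},t^{a+1},\dots,t^k\bigr),&&s\in\Sigma^\circ(q^a),\\
y_{a,1}&=\tfrac1k\bigl(t^1,\dots,(1-\eta)t^a,(1+\eta)t^{a+1},\dots,t^k\bigr),&&a<k .
\end{align*}
Then
\[
kf_{a,s}(y_{b,s'})-(a-1)=
\begin{cases}
1,&b\ne a,\\
L_{v_{a,s'}}(s),&b=a,\ s'<1,\\
1-\eta,&b=a,\ s'=1 .
\end{cases}
\]
Use a single index $i$ for the pairs $(a,s)\ne(k,1)$. If $\eta$ is small enough, there are numbers $h_i<1$ with
\begin{equation}\label{eq:limitcrown}
f_i(y_i)<h_i<f_i(y_j)\qquad(j\ne i).
\end{equation}

For $i=(a,s)$, choose a set $A_i$ inside block $a$ with $q^a$-weight $s$. Form the state $x_i(\beta)$ from $q(\beta)$, $A_i$ and $h_i$ as in the proof of Lemma~\ref{lem:crown}. By~\eqref{eq:curvelimit} and~\eqref{eq:limitcrown}, for large $\beta$ we have $x_i(\beta)\prec^{q(\beta)}y_j$ whenever $j\ne i$. Pass to a subsequence along which these states and the matrices realising the conversions converge. By Theorem~\ref{thm:limit}, the limits satisfy $x_i\prec^{\cT}y_j$ for $j\ne i$. On the other hand,
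\[
f_i(x_i)\ge x_i(A_i)=h_i>f_i(y_i).
\]
Thus~\eqref{eq:standard} holds with $\eps=0$, and the count follows.

Finally, a positive vector $q$ of length $m$ has the $m+1$ subset sums $Q_0,\dots,Q_m$. These are the only ones if $q$ is uniform. If $q_r<q_{r+1}$, there is a further sum $Q_{r-1}+q_{r+1}\in(Q_r,Q_{r+1})$. Applying this to each $q^a$ proves the last assertion.
\end{proof}

We prepare for Theorem~\ref{thm:approx} with two observations about the cost. Given $S=\{s_1<\dots<s_N\}$, put $s_0=0$ and $s_{N+1}=1$. Rearranging~\eqref{eq:cost} gives
\begin{equation}\label{eq:cost2}
W(S)=\sum_{i=1}^N\chi_is_i,\qquad \chi_i=\frac1{s_i-s_{i-1}}+\frac1{s_{i+1}-s_i}.
\end{equation}
Deleting points does not increase any remaining $\chi_i$, and the reflection $s\mapsto1-s$ preserves them. Keeping the smallest terms of~\eqref{eq:cost2}, or reflecting, we obtain the following.
\begin{itemize}
\item[(T)] The cost is nondecreasing under inclusion. For each integer $0\le l\le N$, some $S'\subseteq S$ has $|S'|=l$ and $W(S')\le(l/N)W(S)$.
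\item[(R)] If $S\subset[1/2,1)$, then $W(1-S)\le W(S)$.
\end{itemize}

The first lemma turns a set of small cost into a standard example. The difficulty is that the vertices of a single Lorenz curve must come from a nested sequence of sets, while the points of $S$ need not.

\begin{lem}\label{lem:lower}
Let $S=\{s_1<\dots<s_N\}\subseteq\Sigma^\circ(q)$ with $s_N\le1-q_n$. If
\[
\eps\,W(S)<\vartheta:=\frac{1-s_N}{3-s_N},
\]
then $D_\eps(q)\ge N$.
\end{lem}

\begin{proof}
Define
\[
H(s)=(1-\vartheta)s+\frac{\vartheta}{W(S)}\sum_{i=1}^N\chi_i\min\{s,s_i\}.
\]
This function is concave and strictly increasing. By~\eqref{eq:cost2},
\begin{equation}\label{eq:Hbound}
H(0)=0,\qquad H(1)=1,\qquad H(s)\le\vartheta+(1-\vartheta)s .
\end{equation}
We apply Lemma~\ref{lem:crown} with $h_i=H(s_i)$.

Fix $i$, and let $\ell(s)=\alpha+ts$ agree with $H$ at $s_{i-1}$ and $s_{i+1}$. The slope of $H$ drops by $\vartheta\chi_i/W(S)$ at $s_i$, so
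\[
H(s_i)-\ell(s_i)=\vartheta/W(S)>\eps .
\]
The concave function $F=\min\{H,\ell\}$ equals $H$ outside $(s_{i-1},s_{i+1})$. Also $\alpha\ge0$, $t>0$ and $\ell(q_1)\le\ell(s_i)<1\le\ell(1)$. Let $r\in\{1,\dots,n-1\}$ be the largest index with $\ell(Q_r)<1$, and set
\[
y_i=\alpha e_1+t\sum_{l=1}^rq_le_l+\bigl(1-\ell(Q_r)\bigr)e_{r+1}.
\]
This is a state. Since $\ell(Q_{r+1})\geq1$, the ratios of its entries to those of $q$ are nonincreasing. Its curve therefore equals $\ell$ on $[q_1,Q_r]$, is affine on $[Q_r,Q_{r+1}]$, and equals $1$ afterwards. In particular $L_{y_i}(s_i)\le\ell(s_i)<h_i-\eps$.

It remains to show that $L_{y_i}(s)\ge F(s)$ for $s\in S$. This is clear unless $Q_r<s<Q_{r+1}$, so assume that we are in this case. By~\eqref{eq:jump}, $s\ge q_{r+1}$. Since $s\le Q_{n-1}$, we have $r\le n-2$, and hence $1-Q_{r+1}\ge q_{r+1}$. It follows that
\[
1-Q_{r+1}\ge\frac{1-Q_r}2\ge\frac{1-s_N}2=\frac{\vartheta}{1-\vartheta}.
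\]
Using~\eqref{eq:Hbound} twice, and then the concavity of $F$, we get
\[
\frac{1-F(Q_r)}{q_{r+1}}\ge(1-\vartheta)\Bigl(1+\frac{1-Q_{r+1}}{q_{r+1}}\Bigr)\ge1-\vartheta+\frac\vartheta s\ge\frac{F(s)}s\ge\frac{F(s)-F(Q_r)}{s-Q_r}.
\]
So the point $(s,F(s))$ lies on or below the segment from $(Q_r,F(Q_r))$ to $(Q_{r+1},1)$. That segment lies on or below $L_{y_i}$, because $F(Q_r)\le\ell(Q_r)$.
\end{proof}

The second lemma constructs the monotones. We classify each forbidden transition by a point of $\Sigma^\circ(q)$ and the intercept of a supporting line there. These pairs are split into layers by the length of a longest chain, as in Mirsky's theorem~\cite{Mirsky}. We then show that one monotone detects a whole layer.

\begin{lem}\label{lem:upper}
For $\eps>0$, there is a $3\eps$-complete family of at most $K_\eps(q)$ convex, piecewise linear monotones for $\cS^q$.
\end{lem}

\begin{proof}
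For $s\in\Sigma^\circ(q)$ and $j\ge1$, let
\[
C_j(s)=\eps\min\Bigl\{\sum_{i=1}^{j-1}\kappa(\sigma_i,\sigma_{i+1}):\ \sigma_1<\dots<\sigma_j=s,\ \sigma_i\in\Sigma^\circ(q)\Bigr\},
\]
with $\min\emptyset=\infty$. Then $C_1=0$. Each $C_j$ is nonincreasing, since $\kappa$ decreases in its second argument. Extending a chain gives $C_{j+1}(s')\le C_j(s)+\eps\kappa(s,s')$ for $s<s'$.

\smallskip
\emph{Construction of the $j$th monotone.} Fix $j\le K_\eps(q)$. Let $s_1<\dots<s_m$ be the points where $C_j$ is finite, and put
\[
v_i=1/s_i,\qquad d_i=v_i-v_{i+1},\qquad a_i=C_j(s_i),\qquad b_i=C_{j+1}(s_i).
\]
The sequences $(a_i)$ and $(b_i)$ are nonincreasing, $b_i$ is finite for $i\ge2$, and
\begin{equation}\label{eq:rect}
(b_l-a_i)(v_i-v_l)\le\eps(v_i+v_l)\qquad(i<l).
\end{equation}

Define indices $1=p_1<p_2<\cdots$, ending at $m$, as follows. If $p_\nu<m$, let $p_{\nu+1}$ be the largest $l>p_\nu$ with $b_l\ge a_{p_\nu}$. If there is no such $l$, let $p_{\nu+1}=p_\nu+1$. In both cases,
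\begin{equation}\label{eq:greedy}
b_l<a_{p_\nu}\qquad(l>p_{\nu+1}).
\end{equation}
Set $\gamma_r=a_{p_\nu}$ for $p_\nu\le r<p_{\nu+1}$. We claim that
\begin{align}
\sum_{r=i}^{l-1}(\gamma_r-a_i)d_r&\le2\eps v_i&&(i<l),\label{eq:U}\\
\sum_{r=l}^{i-1}(b_i-\gamma_r)d_r&\le\eps(v_l+v_i)&&(l<i).\label{eq:L}
\end{align}

For~\eqref{eq:U}, choose $\nu$ with $p_\nu\le i<p_{\nu+1}$, and write $p=p_\nu$ and $p'=p_{\nu+1}$. The terms with $r\ge p'$ are nonpositive. If $i=p$, all terms are nonpositive. Otherwise $p'\ge p+2$, so $b_{p'}\ge a_p$. By~\eqref{eq:rect}, the sum is then at most
\[
(a_p-a_i)(v_i-v_{p'})\le(b_{p'}-a_i)(v_i-v_{p'})\le2\eps v_i .
\]

For~\eqref{eq:L}, choose $\nu$ with $p_\nu<i\le p_{\nu+1}$, and write $p=p_\nu$. The terms with $r<p$ are negative by~\eqref{eq:greedy}. With $l'=\max\{l,p\}$, the other terms add up to
\[
(b_i-a_p)(v_{l'}-v_i)\le(b_i-a_{l'})(v_{l'}-v_i)\le\eps(v_{l'}+v_i)\le\eps(v_l+v_i).
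\]
This proves the claim.

Now define
\[
\Phi_i=\eps v_i+\sum_{r=i}^{m-1}\gamma_rd_r,\qquad g_j(x)=\max_{1\le i\le m}\bigl(v_iL_x(s_i)-\Phi_i\bigr).
\]
The function $g_j$ is a monotone, and it is convex and piecewise linear by~\eqref{eq:Lorenz}. For every real $\alpha\in[a_i,b_i]$ and every $l$,
\begin{equation}\label{eq:subgrad}
(\alpha v_l-\Phi_l)-(\alpha v_i-\Phi_i)\le3\eps v_i .
\end{equation}
Indeed, for $l>i$ the left side is $\eps(v_i-v_l)+\sum_{r=i}^{l-1}(\gamma_r-\alpha)d_r$, and~\eqref{eq:U} applies. For $l<i$ it is $\sum_{r=l}^{i-1}(\alpha-\gamma_r)d_r-\eps(v_l-v_i)$, and~\eqref{eq:L} applies.

\smallskip
\emph{Completeness.} Suppose that $\delta_q(y\to x)>3\eps$. By Lemma~\ref{lem:error}, some $s\in\Sigma^\circ(q)$ satisfies $L_x(s)>L_y(s)+3\eps$. Let $\sigma\mapsto\alpha+t\sigma$ be a supporting line of $L_y$ at $s$. Then $\alpha\ge0$ and $\alpha+t\ge1$, so
\[
1-\eps>L_y(s)\ge\alpha+(1-\alpha)s .
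\]
This rearranges to $\alpha+\eps/(1-s)<1$.

Let $j$ be the largest integer with $C_j(s)\le\alpha$. A chain $S$ attaining $C_j(s)$ has
\[
\eps W(S)=C_j(s)+\frac{\eps}{1-s}<1,
\]
so $j\le K_\eps(q)$. In the notation used for this $j$, we have $s=s_i$ and $a_i\le\alpha<b_i$ for some $i$. By~\eqref{eq:subgrad},
\[
g_j(x)>t+\alpha v_i-\Phi_i+3\eps v_i\ge t+\max_l(\alpha v_l-\Phi_l)\ge g_j(y).
\]
Hence the monotones $g_j$ with $1\le j\le K_\eps(q)$ form a $3\eps$-complete family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Write $K=K_\eps(q)$. The least cost of a nonempty subset of $\Sigma^\circ(q)$ is $1/(1-q_1)$. The largest conversion error is $\delta_q(q\to e_1)=1-q_1$. So $K$ and $D_\eps(q)$ both vanish when $\eps\ge1-q_1$, and both are positive otherwise. Assume that they are positive.

By (T), $K\ge\lfloor K_{\eps/3}(q)/3\rfloor$. Lemma~\ref{lem:upper} gives
\[
D_\eps(q)\le K_{\eps/3}(q)\le3K+2\le5K .
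\]

For the lower bound, take a set attaining $K$. At least half of its points lie in $(0,1/2]$, or at least half lie in $[1/2,1)$. By (T) and (R), there is $S\subseteq\Sigma^\circ(q)\cap(0,1/2]$ with $|S|=\lfloor K/10\rfloor$ and $\eps W(S)<1/5$. Every subset sum $s\le1/2$ satisfies $s\le1-q_n$: either the subset omits $n$, or $q_n\le s\le1/2$. If $S$ is nonempty, Lemma~\ref{lem:lower} therefore applies, with $\vartheta\ge1/5$. We conclude that $D_\eps(q)\ge\max\{1,\lfloor K/10\rfloor\}\ge K/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
By Theorem~\ref{thm:approx}, it suffices to estimate $K_\eps(q)$.

\smallskip
\emph{Upper bounds.} Put $M=n$ when treating the uniform vector, and $M=2^n$ when treating an arbitrary one. We first cut $\Sigma^\circ(q)$ into consecutive groups $G_0,G_1,\dots$, listed from right to left. Any two points of a group will have ratio at most $4$, and
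\begin{equation}\label{eq:tail}
\Bigl|\bigcup_{j\ge J}G_j\Bigr|\le4M2^{-J}\qquad(J\ge0).
\end{equation}
In the uniform case, the intersections with the intervals $(2^{-j-1},2^{-j}]$ have these properties.

In general, put $r_0=n$. While $r_j>0$, let $r_{j+1}$ be the largest $r\ge0$ with $Q_r\le Q_{r_j}/2$, and put $G_j=\Sigma^\circ(q)\cap(Q_{r_{j+1}},Q_{r_j}]$. All later groups are empty. If $s\in G_j$, then~\eqref{eq:jump} gives $2s>Q_{r_{j+1}+1}>Q_{r_j}/2$, which proves the bound on ratios.

To prove~\eqref{eq:tail}, we may assume that $J\ge3$ and that $r_J$ is defined. The disjoint sets $B_j=\{r_{j+1}+1,\dots,r_j\}$ satisfy $q(B_j)\ge Q_{r_j}/2$. If $q(A)\le Q_{r_J}$ and $j\le J-3$, then
\[
q(A\cap B_j)\le Q_{r_j}/8<q(B_j)/2 .
\]
By complementation, at most half of the subsets of $B_j$ have weight below $q(B_j)/2$. There are thus at most $2^{n-(J-2)}$ such sets $A$, as required.

Now let $S\subseteq\Sigma^\circ(q)$ satisfy $\eps W(S)<1$. Clearly $|S|\le M$. Each term of~\eqref{eq:cost} is at least $1$, so $|S|\le W(S)<1/\eps$. Suppose that $S\cap G_j$ has $N_j\ge1$ points, the smallest being $u$. The gaps between them add up to at most $3u$. By the Cauchy--Schwarz inequality, these gaps contribute at least $\frac23(N_j-1)^2$ to $W(S)$. Hence
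\[
\sum_jN_j^2\le\tfrac32W(S)+2|S|\le4/\eps .
\]
A second use of the same inequality, together with~\eqref{eq:tail}, gives
\[
|S|\le2\sqrt{J/\eps}+4M2^{-J}.
\]
Take $J=\lceil\log_2(2+\eps M^2)\rceil$. Then $M2^{-J}\le M/(2+\eps M^2)\le\eps^{-1/2}$, and $|S|=O(\Psi(M,\eps))$ follows.

\smallskip
\emph{Lower bounds.} The uniform vector and the vector $q\propto(1,2,\dots,2^{n-1})$ have $\Sigma(q)=\{0,1/M,\dots,1\}$, now with $M=n$ and $M=2^n-1$ respectively. Since $W(\{1/M\})\le2$, we have $K_\eps(q)\ge1$, and we may assume that $M\ge4$.

For positive integers $l,J$ with $l2^{J+1}\le M$, consider
\[
S=\bigl\{2^j(l+i)/M:\ 0\le j<J,\ 0\le i<l\bigr\}\subset(0,1/2).
\]
Neighbouring points have $\kappa\le4l-1$, so $W(S)\le2+(lJ-1)(4l-1)<4l^2J$. Thus $K_\eps(q)\ge lJ$ provided that $4\eps l^2J\le1$.

If $\eps M^2\le4$, take $J=1$ and $l=\lfloor M/4\rfloor\ge M/8$. Otherwise take
\[
J=\Bigl\lfloor\min\Bigl\{\log_2(M\sqrt\eps),\frac1{4\eps}\Bigr\}\Bigr\rfloor\ge1,\qquad l=\bigl\lfloor(4\eps J)^{-1/2}\bigr\rfloor\ge1 .
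\]
Both constraints hold, and $lJ\ge\frac14\sqrt{J/\eps}$. In either case $lJ$ is at least a universal multiple of $\Psi(M,\eps)$. Since $\Psi(2^n-1,\eps)\asymp\Psi(2^n,\eps)$, the lower bounds follow.

For $2^{-n}\le\eps\le1/4$ we have $\log(2+\eps4^n)\asymp n$ and $1/\eps\le2^n$. This gives the last formula of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Write $q=q(\beta)$, and let $w_a$ be the weight of one level of energy $\cE_a$. Every subset sum has the form $s=\sum_ad_aw_a$, with digits $d_a\in\{0,\dots,m_a\}$. The assumption on $\beta$ gives $\sum_{c<b}m_cw_c\le w_b/2$. So if two digit vectors last differ in position $b$, the one with the larger digit there has a sum larger by at least $w_b/2$. In particular, the digits of $s$ are unique.

For $s\ne0$, call the largest $a$ with $d_a\ne0$ its \emph{leading block}. Obtain $\hat s$ from $s$ by setting to zero every digit $d_b$ with $\cE_b-\cE_a>\omega_j$. Then
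\begin{equation}\label{eq:trunc}
0\le s-\hat s\le nw_ae^{-\beta\omega_{j+1}}\le ne^{-\beta\omega_{j+1}}\,\hat s .
\end{equation}
Let $R$ be the set of all these truncations. It has $m_a\Pi_a(j)$ elements with leading block $a$, so $|R|=\nu_j+1$.

\smallskip
\emph{Part (1).} Consider the $\nu_j$ monotones $x\mapsto L_x(r)$ with $r\in R\setminus\{\hat1\}$. Suppose that none is larger at $x$ than at $y$, and let $s\in\Sigma^\circ(q)$. If $\hat s\ne\hat1$, then concavity and~\eqref{eq:trunc} give
\[
L_x(s)\le\frac s{\hat s}L_x(\hat s)\le L_x(\hat s)+\eps\le L_y(s)+\eps .
\]
If $\hat s=\hat1$, then $L_y(s)\ge s\ge\hat1\ge1-\eps$. By Lemma~\ref{lem:error}, the family is $\eps$-complete.

\smallskip
\emph{Part (2).} Let $S$ consist of the elements of $R$ with $d_k<m_k$. Then $|S|=\nu_j+1-\Pi_k(j)$ and $\max S\le1-q_n\le1-1/n$. Take $s<s'$ in $S$. Let $a$ be the leading block of $s'$, and let $b$ be the last position where their digits differ. The $b$th digit of $s'$ is nonzero, so $w_b\ge w_ae^{-\beta\omega_j}$. Hence
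\[
\kappa(s,s')\le\frac{2nw_a}{w_b/2}\le4ne^{\beta\omega_j}.
\]
It follows that $W(S)<4n2^ne^{\beta\omega_j}$, and so $\eps W(S)<1/(3n)\le\vartheta$. Lemma~\ref{lem:lower} gives $D_\eps(q)\ge|S|$.

There are $\Pi_k(j)-1$ nonzero digit vectors supported on $\{b<k:\cE_b-\cE_k\le\omega_j\}$, and all of them give elements of $S$. Therefore $\nu_j=|S|+\Pi_k(j)-1\le2|S|$.

\smallskip
\emph{Part (3).} For $j=1$, the bound of part (2) is $\sum_{a<k}m_a\Pi_a(1)+(m_k-1)\Pi_k(1)$. Some $\Pi_a(1)$ exceeds $1$. So this bound is at least $n$, except possibly when $m_k=1$ and $\omega_1=\cE_{k-1}-\cE_k$. Assume that we are in this case, and put $\rho=Q_{n-1}=1-q_n$. Then $\rho\to0$ and $\rho\ge e^{-\beta\omega_1}/n$.

List the monotones~\eqref{eq:fas} of the flat profile in their natural order $f_1\le\dots\le f_{n-1}$. By~\eqref{eq:curvelimit}, $L_x(Q_i)\to f_i(x)$. Take the states $y_1,\dots,y_{n-1}$ of~\eqref{eq:limitcrown}, which do not depend on $\beta$, and put $h'=f_{n-1}(y_{n-1})<1$. For $i\le n-2$,
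\[
f_i(y_i)<f_i(y_{n-1})\le h'<f_{n-1}(y_i).
\]
Replace $y_{n-1}$ by $h'e_1+(1-h')e_n$, on which every $f_i$ equals $h'$. Choose $h>h'$ so close to $h'$ that
\[
h<f_{n-1}(y_i)\quad(i\le n-2),\qquad2(1-h)>1-h' .
\]
Set $y_n=he_1+(1-h)q$, so that $L_{y_n}(s)=h+(1-h)s$ for $s\ge q_1$.

We use the points $s_i=Q_i$ for $i<n$, and $s_n=q_n=1-\rho$. For $i<n$ and $l\ne i$, the difference $L_{y_l}(s_i)-L_{y_i}(s_i)$ has a positive limit. At the last point, $1-L_{y_n}(s_n)=(1-h)\rho$. For $l\le n-2$ and large $\beta$, concavity gives
\[
1-L_{y_l}(s_n)\le\frac\rho{1-\rho}\bigl(1-L_{y_l}(\rho)\bigr)=\bigl(1-f_{n-1}(y_l)+o(1)\bigr)\rho .
\]
For $l=n-1$, insert $u=e_1+(1-q_1/q_n)e_n$ in~\eqref{eq:Lorenz}. Since $n\ge3$, we have $q_1\le\rho/2$, and so
\[
1-L_{y_{n-1}}(s_n)\le(1-h')\frac{q_1}{q_n}\le\Bigl(\frac{1-h'}2+o(1)\Bigr)\rho .
\]
By the choice of $h$, there is $c'>0$ such that $L_{y_l}(s_i)-L_{y_i}(s_i)>c'\rho$ for all $l\ne i$ and all large $\beta$. Lemma~\ref{lem:crown} completes the proof, with $c=c'/n$.
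\end{proof}

\begin{thebibliography}{99}

\bibitem{AOP} \'A.~M.~Alhambra, J.~Oppenheim and C.~Perry, \emph{What is the probability of a thermodynamical transition?}, arXiv:1504.00020.

\bibitem{CCGL} F.~D.~Cunden, J.~Czartowski, G.~Gramegna and M.~Ligab\`o, \emph{Limits of stochastic semigroups and block-triangular majorisation}, arXiv:2609.04057.

\bibitem{DGKS} C.~Datta, R.~Ganardi, T.~V.~Kondra and A.~Streltsov, \emph{Is there a finite complete set of monotones in any quantum resource theory?}, arXiv:2212.02473.

\bibitem{DM} B.~Dushnik and E.~W.~Miller, \emph{Partially ordered sets}, Amer. J. Math. \textbf{63} (1941), 600--610.

\bibitem{vED} F.~vom Ende and G.~Dirr, \emph{The $d$-majorization polytope}, arXiv:1911.01061.

\bibitem{HBG1} P.~Hack, D.~A.~Braun and S.~Gottwald, \emph{The infinite information gap between mathematical and physical representations}, arXiv:2203.16272.

\bibitem{HBG2} P.~Hack, D.~A.~Braun and S.~Gottwald, \emph{Majorization requires infinitely many second laws}, arXiv:2207.11059.

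\bibitem{HO} M.~Horodecki and J.~Oppenheim, \emph{Fundamental limitations for quantum and nanoscale thermodynamics}, Nat. Commun. \textbf{4} (2013), 2059.

\bibitem{HOS} M.~Horodecki, J.~Oppenheim and C.~Sparaciari, \emph{Extremal distributions under approximate majorization}, J. Phys. A \textbf{51} (2018), 305301.

\bibitem{MNW} R.~van der Meer, N.~H.~Y.~Ng and S.~Wehner, \emph{Smoothed generalized free energies for thermodynamics}, Phys. Rev. A \textbf{96} (2017), 062135.

\bibitem{Mirsky} L.~Mirsky, \emph{A dual of Dilworth's decomposition theorem}, Amer. Math. Monthly \textbf{78} (1971), 876--877.

\bibitem{NG} V.~Narasimhachar and G.~Gour, \emph{Low-temperature thermodynamics with quantum coherence}, Nat. Commun. \textbf{6} (2015), 7689.

\bibitem{Renes} J.~M.~Renes, \emph{Relative submajorization and its use in quantum resource theories}, arXiv:1510.03695.

\bibitem{RSS} E.~Ruch, R.~Schranner and T.~H.~Seligman, \emph{The mixing distance}, J. Chem. Phys. \textbf{69} (1978), 386--392.

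\bibitem{Torgersen} E.~Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.

\bibitem{Wolfe} E.~Wolfe, D.~Schmid, A.~B.~Sainz, R.~Kunjwal and R.~W.~Spekkens, \emph{Quantifying Bell: the resource theory of nonclassicality of common-cause boxes}, arXiv:1903.06311.

\end{thebibliography}

\end{document}
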